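# Privacy Amplification by Rounded Gossip Averaging for Arbitrary Bounded Local Randomizers

Claude

*Autonomous unpublished manuscript*

## Abstract

A trusted shuffler or aggregator amplifies the privacy of every local randomizer, whereas the known amplification bounds for gossip averaging are tied to Gaussian noise. We show that gossip also amplifies arbitrary randomizers, provided its messages are not too precise. We consider $n$ honest-but-curious nodes that apply a common $\varepsilon_0$-locally private randomizer with outputs in a ball of diameter one. They then gossip, rounding each message to $b$ fractional bits with a discrete Gaussian rule that conserves the network sum. We bound the privacy loss by a ridge leverage score of a Gaussian kernel on the nodes' impulse responses.

Suppose the honest network is doubly stochastic and mixes in polylogarithmic time, and the observers have polylogarithmically many links. For $b\le\log_2 n-\omega(\log\log n)$, all but $o(n)$ nodes obtain $(\varepsilon,\delta)$-differential privacy over $N$ reports with
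$$\varepsilon=(e^{\varepsilon_0}-1)\sqrt{N\log(10N/\delta)}\;n^{-1/2+o(1)},$$
whenever this is at most one. For bounded $\varepsilon_0$, this is the rate of a trusted shuffler up to $n^{o(1)}$. The threshold is sharp on the hypercube: for a high-dimensional randomizer, $\log_2 n+O(\log\log n)$ bits let a single node recover every report. For symmetric gossip on every connected graph, a single report is amplified at the same rate when $0\le b\le(\frac14-\gamma)\log_2 n$ for a fixed $\gamma>0$. This requires no mixing assumption, only that the number of observed links and the logarithms of the horizon, the dimension and $1/\delta$ are $n^{o(1)}$.

## 1 Introduction

In gossip averaging, nodes repeatedly mix their values with those of their neighbors. A curious node sees little of the traffic, so the noise added by other nodes can protect a distant participant. Network differential privacy (DP) formalizes this effect (Cyffers and Bellet, 2022; Cyffers et al., 2022).

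Koskela and Kulkarni (2025) describe the observer's view as the output of a linear state-space system, and hence as a projected Gaussian mechanism. With secure summation over neighborhoods, they observe numerically a squared sensitivity close to $T/n$ after $T$ rounds, as for a central aggregator. A revised version gives sufficient conditions for this rate, and Bellet et al. (2026) develop a general matrix factorization treatment.

**Amplification with a Trusted Intermediary.** Shuffling turns any $\varepsilon_0$-locally private randomizer into a mechanism with $\varepsilon=O(\varepsilon_0\sqrt{\log(1/\delta)/n})$ for bounded $\varepsilon_0$ (Erlingsson et al., 2019; Feldman et al., 2021). A secure sum inherits the guarantee. This generality makes the result usable for randomized response, compressed gradients and discrete noise. Discreteness is also forced by secure summation, which operates on integers (Kairouz et al., 2021).

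**Amplification in Decentralized Learning.** The gossip analyses above use the fact that linear images of Gaussians are Gaussian. To our knowledge, no amplification theorem for gossip averaging covers arbitrary randomizers. Network shuffling (Liew et al., 2022) covers them, but it forwards intact reports and does not average. Protocols with cancelling noise (Sabater et al., 2022; Allouah et al., 2024) place large masks on top of Gaussian noise. On the negative side, exact gossip messages permit reconstruction attacks (El Mrini et al., 2024), including lattice attacks on secure aggregation (Yu et al., 2026).

**Our Approach.** We ask when gossip can take the place of a trusted aggregator for every randomizer. The answer depends on arithmetic precision. Each node has an impulse response at the observer. Precise messages let the observer identify the source of a report from this response, while rounding makes many sources look alike. Sum-preserving quantized gossip is classical (Kashyap et al., 2007; Frasca et al., 2009). We use it with the discrete Gaussian rounding of Peikert (2010).

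Our proof exchanges the reports of two nodes, an idea that goes back to Erlingsson et al. (2019). The analysis of differentially oblivious shufflers (Gordon et al., 2022; Zhou et al., 2023) adds the privacy cost of one exchange to $\varepsilon$. Here that cost is about $2^b/n$, so this route gives the shuffle rate only up to $2^b\approx\sqrt n$. At that precision a rounding error is as large as the statistical error of a scalar average. We instead combine many exchanges with signed weights, chosen so that their costs cancel. This reaches $2^b=n^{1-o(1)}$.

**Our Contributions:**

- We bound the privacy loss of any bounded, purely locally private randomizer when the observer sees the shuffled reports and a linear function of them with Gaussian noise. The bound is a Gaussian-kernel ridge leverage score (Theorem 7).
- For doubly stochastic honest networks with polylogarithmic mixing time and polylogarithmically many observed links, we obtain the shuffle rate, up to $n^{o(1)}$, for all but $o(n)$ nodes at up to $\log_2n-\omega(\log\log n)$ bits (Corollary 11). The result allows a non-adaptive report in every round, or adaptive reports separated by a mixing period (Theorem 12).
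- For symmetric gossip on every connected graph, under the $n^{o(1)}$ conditions of the abstract, we obtain the same rate for one report below $\frac14\log_2n$ bits. With a report in every round we obtain polynomial amplification below $\frac12\log_2 n$ bits (Theorem 13).
- We show that $\log_2n$ bits is the threshold for worst-case randomizers on the hypercube without secure summation (Theorem 14). With exact arithmetic and generic symmetric weights, discrete reports are not amplified on any connected graph, even with secure summation (Proposition 15).

## 2 Background

### 2.1 Differential Privacy and Local Randomizers

We write $P\simeq_{(\varepsilon,\delta)}P'$ if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for every event $E$.

**Definition 1.** *A bounded $\varepsilon_0$-local randomizer is a randomized map $R$ into $\{r\in\mathbb R^d:\|r\|_2\le\frac12\}$ such that $R(x)\simeq_{(\varepsilon_0,0)}R(x')$ for all inputs $x,x'$.*

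The radius only fixes the scale against which precision is measured.

### 2.2 Moment Inequalities and Lattice Smoothing

We use three published results. Here $\|X\|_p$ is the $L^p$ norm of a random variable, and $T_t$ is the Ornstein–Uhlenbeck operator with correlation $t$.

**Lemma 2** (Rio 2009; Nelson 1973). *Let $p\ge2$.*

*(a) Martingale differences $X_k$ satisfy $\|\sum_kX_k\|_p^2\le(p-1)\sum_k\|X_k\|_p^2$.*

*(b) For a standard Gaussian vector $G$ and $0\le t\le(p-1)^{-1/2}$, we have $\|T_tF(G)\|_p\le\|F(G)\|_2$.*

**Lemma 3** (Micciancio and Regev 2007, Lemma 3.3, with Poisson summation). *Let $E$ be a matrix with $M$ linearly independent columns, each of norm at most $\beta$. If $2\pi^2v\ge\beta^2\ln(2M(1+1/\epsilon))$, then for every $c$,*
$$\sum_{x\in\mathbb Z^M}e^{-\|Ex-c\|^2/2v}\in[1-\epsilon,1+\epsilon]\cdot\int_{\mathbb R^M}e^{-\|Ex-c\|^2/2v}\,dx .$$

### 2.3 Rounded Gossip and Network DP

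Let $W\in\mathbb R^{n\times n}$ be nonnegative and doubly stochastic. There is an arc $(k,l)$ whenever $k\ne l$ and $W_{lk}>0$. The protocol has rounds $t=0,\dots,T-1$, and $N$ fixed rounds among $1,\dots,T-1$ are *reporting rounds*.

In a reporting round $t$, each node $k$ independently draws $r_t(k)\sim R_t(x_t^k)$. Here $x_t^k$ is determined by its data, and $R_t$ is a bounded $\varepsilon_0$-local randomizer common to all nodes. In other rounds $r_t=0$. Starting from $\theta_0=0$, node $k$ computes
$$
m_t(k)=\theta_t(k)+r_t(k),\qquad f_t(k,l)=\mathrm{Rd}\big(W_{lk}m_t(k)\big),
$$
$$
\theta_{t+1}(k)=m_t(k)-\sum_lf_t(k,l)+\sum_lf_t(l,k),\tag{2.1}
$$
where the *share* $f_t(k,l)$ is sent along the arc $(k,l)$. Without rounding, this is the usual iteration $\theta_{t+1}=W(\theta_t+r_t)$. With any rounding rule, the sum of the states equals the sum of the reports made so far.

Fix $\delta\in(0,1)$ and a precision $b\ge0$, and put
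$$q=\ln(15n^2Td/\delta),\qquad\sigma=2^{1-b}\sqrt q .$$
Thus $q/\sigma^2=4^b/4$. The rule $\mathrm{Rd}$ acts independently on each coordinate. It maps $y$ to $z\in2^{-b}\mathbb Z$ with probability proportional to $e^{-(z-y)^2/4\sigma^2}$.

**Lemma 4.** *With probability at least $1-\delta/100$, every scalar rounding error is at most $8q2^{-b}$. If all errors are at most $\eta$ and each node meets at most $\Delta$ arcs, then each coordinate of $m_t(k)$ is within $t\Delta\eta$ of its value under exact gossip.*

A coalition $\mathcal A$ of honest-but-curious nodes sees its own reports and every share it sends or receives. Secure summation only reduces this view, so our privacy guarantees hold with or without it. Let $U=[n]\setminus\mathcal A$ be the set of honest nodes, and let $a\ge1$ be the number of arcs from $U$ to $\mathcal A$.

**Definition 5.** *Node $j\in U$ has amplification factor $\kappa$ if the following holds for every $\varepsilon_0$, all bounded $\varepsilon_0$-local randomizers $R_t$, and all pairs of datasets that differ only at node $j$. Whenever*
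$$\varepsilon:=c_0(e^{\varepsilon_0}-1)\sqrt{N\kappa\ln(10N/\delta)}\le1,$$
*the two views of $\mathcal A$ are $\simeq_{(\varepsilon,\delta)}$. Here $c_0$ is an absolute constant, fixed by Lemma 8.*

For bounded $\varepsilon_0$, the guarantee of a trusted shuffler corresponds to $\kappa=1/n$.

## 3 Privacy Analysis

### 3.1 Rounded Gossip as a Linear State-Space System

We define three matrices.

1. $\widetilde W$ is $W$ restricted to $U$, with the weight of each arc into $\mathcal A$ returned to the diagonal entry of its sender. It is column-stochastic, and it is symmetric if $W$ is.
2. $B$ has a column $e_l-e_k$ for each *hidden arc* $(k,l)$, meaning $k,l\in U$.
3. $C$ has a row $W_{ik}e_k^\top$ for each arc $(k,i)$ from $U$ to $\mathcal A$.

Let $\xi_t$ be the rounding errors on hidden arcs, and $\zeta_t$ those on arcs from $U$ to $\mathcal A$. The honest values satisfy $m_{t+1}=\widetilde Wm_t+r_{t+1}+B\xi_t+o_t$, where $o_t$ is their net inflow from $\mathcal A$. The coalition knows $o_t$, so it can compute $\widehat m_{t+1}=\widetilde W\widehat m_t+o_t$ from $\widehat m_0=0$. Subtracting $C\widehat m_t$ from the shares it receives leaves
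$$y_t=\sum_{u=1}^tC\widetilde W^{t-u}(r_u+B\xi_{u-1})+\zeta_t .\tag{3.1}$$

We call (3.1) the *Gaussian system* when the entries of $\xi$ and $\zeta$ are independent $\mathcal N(0,\sigma^2)$ variables. The next lemma adapts Peikert's convolution argument to this feedback system.

**Lemma 6.** *There is a randomized map, independent of the honest reports, with the following property. For every value of the reports, it turns the output of the Gaussian system into a variable within total variation $\delta/25$ of the view of $\mathcal A$.*

### 3.2 Local Randomizers under a Noisy Linear Observation

Let $Q$ be a set of nodes, which we call a *crowd*. Give each $k\in Q$ a vector $v_k$, which we call its *signature*. For independent reports $r_k\sim R(x_k)$ and a standard Gaussian matrix $G$, consider the mechanism
$$\mathcal M=\Big(\text{the multiset }\{r_k\}_{k\in Q},\ \ \sum_{k\in Q}v_kr_k^\top+G\Big).\tag{3.2}$$
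Define
$$K_{kl}=\exp\big(-\tfrac q2\|v_k-v_l\|^2\big),\qquad\kappa_j=\big[K(K+I)^{-1}\big]_{jj}.$$
The numbers $\kappa_j$ are the ridge leverage scores of the kernel $K$ (Alaoui and Mahoney, 2015).

**Theorem 7.** *Let $R$ be a bounded $\varepsilon_0$-local randomizer, and let $P_+,P_-$ be the laws of $\mathcal M$ on two inputs that differ only at $j\in Q$. Write $dP_\pm=(1\pm h)\,d\bar P$ with $\bar P=(P_++P_-)/2$. Then*
$$\|h\|_{L^p(\bar P)}\le4(e^{\varepsilon_0}-1)\sqrt{p\,\kappa_j}\qquad\text{for all }2\le p\le q.$$

If all signatures coincide, then $\kappa_j=1/(|Q|+1)$ and we recover amplification by shuffling. If they are far apart, then $\kappa_j\approx1/2$. The projected Gaussian mechanism is governed by leverage scores of a linear kernel. Theorem 7 shows that passing to the Gaussian kernel covers every bounded randomizer, in any dimension.

**Lemma 8.** *Suppose that the output of the Gaussian system can be generated, up to total variation $\delta/25$, from the reports outside $Q$ and one mechanism (3.2) per reporting round. Suppose these mechanisms have the same crowd $Q\ni j$, the same signatures and independent noise. Then node $j$ has amplification factor $\kappa_j$.*

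The scores are small on average when the signatures lie in a small ball of low dimension. The proof uses the Taylor expansion behind moment matching for Gaussian mixtures (see Wu and Yang, 2020).

**Lemma 9.** *Suppose $v_k=v_0+v_k'+v_k''$ for all $k\in Q$, where the $v_k'$ lie in a subspace of dimension at most $D$ and the $v_k''$ are orthogonal to it. If $q\|v_k'\|^2\le\lambda$ and $q\|v_k''\|^2\le\lambda'$, then for every integer $\ell\ge1$,*
$$\sum_{j\in Q}\kappa_j\le(D+1)^{\ell-1}+|Q|(\lambda^\ell+\lambda').$$

### 3.3 Non-Adaptive and Adaptive Compositions on Rapidly Mixing Networks

In this subsection, assume that $\widetilde W$ is doubly stochastic and that the integer $L\ge1$ satisfies
$$\big\|\widetilde W^Le_k-\mathbf 1/|U|\big\|_1\le n^{-4}\qquad\text{for all }k\in U.\tag{3.3}$$
For symmetric $W$, a constant absolute spectral gap of $\widetilde W$ gives $L=O(\log n)$.

**Theorem 10.** *Let $\beta\in(0,1)$, and suppose that $\lambda:=2\cdot4^bL^3a^2/(\beta n)^2\le1$. For every integer $\ell\ge1$, all but at most $\beta n$ honest nodes have amplification factor*
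$$\kappa=\frac4\beta\left(\frac{(aL+1)^{\ell-1}}{n}+\lambda^\ell\right).$$

The reporting rounds may be consecutive. By Definition 5, the exceptional set does not depend on the data or the randomizers. Some exceptions must be expected, since a neighbor of an observer sends it a nearly exact multiple of its first report.

**Corollary 11.** *Let $a$ and $L$ be at most polylogarithmic in $n$.*

*(a) For fixed $\beta$ and a large enough constant $c$, if $b\le\frac12\log_2n-c\log\log n$, then all but $\beta n$ honest nodes have amplification factor $8/(\beta n)$.*

*(b) If $b\le\log_2n-\omega(\log\log n)$, then all but $o(n)$ honest nodes have amplification factor $n^{-1+o(1)}$.*

For model training, the inputs must depend on earlier results. Consider $N$ runs of (2.1) of equal length, with $T$ now the total number of rounds. Each run starts from zero and has one reporting round, followed by at least $L$ further rounds. In the last round of a run, every node publishes $\mathrm{Rd}(m_t(k))$.

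**Theorem 12.** *Theorem 10 and Corollary 11 hold for this protocol, with the published values included in the view. The randomizer and the inputs of each run may depend arbitrarily on the values published earlier.*

In particular, the inputs may be clipped gradients of non-convex losses. If the degrees, the run length and $q$ are polylogarithmic, we may take $2^b=n^{1-o(1)}$. Lemma 4 then places the published values within $n^{-1+o(1)}$ per coordinate of those of exact gossip.

### 3.4 Arbitrary Undirected Networks

On slowly mixing graphs, the observer can average out the errors $\zeta_t$. Protection then comes from the rounding errors on hidden arcs.

**Theorem 13.** *Let $W$ be symmetric with a connected graph, and let the reporting rounds be at least $S\ge1$ apart. Fix $\gamma>0$, and let $n\to\infty$ with $a,q\le n^{o(1)}$ and $4^bS\le n^{2-\gamma}$. Then all but $o(n)$ honest nodes have amplification factor*
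$$\kappa=n^{o(1)}\left(\frac1n+\frac{2^b}{\sqrt{nS}}\right).$$

With a single reporting round, $S$ is a free parameter. Taking $S=\lceil4^bn\rceil$ gives $\kappa=n^{-1+o(1)}$ whenever $b\le(\frac14-\gamma)\log_2n$. With a report in every round, $S=1$ gives $\kappa=n^{-\gamma+o(1)}$ whenever $b\le(\frac12-\gamma)\log_2n$. Neither bound involves the spectral gap or the sizes of the weights.

## 4 Failure of Amplification at High Precision

**A Sharp Threshold on the Hypercube.** *Tagged randomized response* maps $x\in\{\pm1\}$ to $\frac12\varsigma e_\iota\in\mathbb R^d$. The tag $\iota$ is uniform in $[d]$. Independently, $\varsigma=x$ with probability $e^{\varepsilon_0}/(1+e^{\varepsilon_0})$, and $\varsigma=-x$ otherwise. This is a bounded $\varepsilon_0$-local randomizer.

**Theorem 14.** *Let $n=2^M$ with $M\ge2$, and let $W=I-\mathcal L/(2M)$, where $\mathcal L$ is the Laplacian of the hypercube. Let $\mathcal A$ be one node, which sees its individual incoming shares.*

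*(a) If $b\le\log_2n-\omega(\log\log n)$, then all but $o(n)$ nodes have amplification factor $n^{-1+o(1)}$.*

*(b) Let round $1$ be the only reporting round, let $T\ge3M^2$, and use tagged randomized response with $d\ge n^2/\delta$. If $2^b\ge1600\,q\,nM^5$, then the observer recovers all reports with probability at least $1-\delta$. The same holds for every rounding rule with errors at most $1/(200nM^5)$.*

When $T$, $d$ and $1/\delta$ are polynomial in $n$, part (b) applies from $b=\log_2n+O(\log\log n)$ on. For fixed $\varepsilon_0$, it forces $\varepsilon\ge\varepsilon_0-O(\delta)$ for every node.

**Exact Arithmetic.** Without rounding, scalar reports already fail to be amplified.

**Proposition 15.** *Fix a connected undirected graph, a node $i$ and a countable set of possible reports. For Lebesgue-almost every choice of symmetric edge weights, the following holds for the iteration $\theta_{t+1}=W(\theta_t+r_t)$. The values $\theta_1(i),\dots,\theta_T(i)$ and the reports of node $i$ determine $r_u(k)$ whenever $u+\mathrm{dist}(k,i)\le T$.*

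These values are available to node $i$ under secure summation. The proposition covers integer inputs with discrete Gaussian noise of any variance. Hence guarantees for continuous Gaussian noise do not pass to discrete noise merely by refining its grid.

## 5 Conclusions and Outlook

On rapidly mixing networks with few observed links, rounded gossip gives most nodes nearly the protection of a trusted shuffler for every bounded local randomizer. This holds up to about $\log_2n$ fractional bits, and the hypercube shows that the range cannot be extended in general.

Several questions remain open.

- Our guarantees use discrete Gaussian rounding. We do not prove them for ordinary stochastic or deterministic rounding.
- We do not know whether the constants $\frac14$ and $\frac12$ for arbitrary graphs are optimal. The attack of Theorem 14 uses a large dimension, so low-dimensional reports may tolerate more precision.
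- Theorem 12 needs a mixing period between adaptive reports.
- For large $\varepsilon_0$, our factor $e^{\varepsilon_0}$ is weaker than the $e^{\varepsilon_0/2}$ known for shuffling (Feldman et al., 2021).

## A Proofs of Lemmas 4 and 6

Rescale so that the grid is $\mathbb Z$ and $\sigma^2=4q$. The number of scalar roundings is at most $M_0=n^2Td$. Put $\epsilon=\delta/(100M_0)$. For $M\le M_0$ we have $\ln(2M(1+1/\epsilon))\le2q$. Since $8\pi^2\ge72$, Lemma 3 applies whenever $v\ge\sigma^2$ and the columns have norm at most $6$.

*Proof of Lemma 4.* By Lemma 3,
$$\mathbb P(|\mathrm{Rd}(y)-y|>8q)\le e^{-2q}\,\frac{\sum_ze^{-(z-y)^2/8\sigma^2}}{\sum_ze^{-(z-y)^2/4\sigma^2}}\le2e^{-2q}.$$
A union bound gives the first claim. For the second, each round adds at most $\Delta\eta$ to the error of a node, and $W$ does not increase the maximum norm. □

*Proof of Lemma 6.* Fix the reports. Write (3.1) as $y=\mathcal Hr+\mathcal G\xi+\zeta$. Let $p_v$ be the density of $\mathcal G\xi+\zeta$ when the entries of $\xi$ and $\zeta$ are independent $\mathcal N(0,v)$.

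We analyze a more general protocol. Honest nodes round with weights $e^{-(z-y)^2/2v}$, where $v\ge\sigma^2$. They also add fixed offsets $y'$ to their shares for $\mathcal A$ before rounding. Let $P_{r,y',v}(\omega)$ be the probability of the visible transcript $\omega$. Let $y(\omega)$ denote the received shares minus $C\widehat m_t$.

The probability of a full transcript is a product over all roundings. The roundings of $\mathcal A$ contribute a factor $\alpha(\omega)$ that does not depend on $r$, $y'$, $v$ or the hidden shares. By Lemma 3 in dimension one, each honest rounding contributes the $\mathcal N(0,v)$ density of its error, divided by a number in $[1-\epsilon,1+\epsilon]$.

Fix $\omega$ and sum over the hidden shares. Use as coordinates their cumulative sums over time, which is a unimodular change of variables. The error vector $(\xi,\zeta)$ is an injective affine function of these coordinates.

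Consider raising the cumulative sum on the arc $(k,l)$ at time $t$ alone by one. This raises $f_t(k,l)$ and lowers $f_{t+1}(k,l)$ by one. It changes $m_{t+1}(k)$ and $m_{t+1}(l)$ by one each, and it changes no other value. Since the columns of $W$ sum to one, the error vector moves by at most $4$ in norm. By Lemma 3, the sum equals the corresponding integral up to a factor $1\pm\epsilon$.

The map from hidden shares to $\xi$ is unit triangular, and $\zeta=y(\omega)-y'-\mathcal Hr-\mathcal G\xi$. Evaluating the integral therefore gives
$$P_{r,y',v}(\omega)\approx\alpha(\omega)\,p_v\big(y(\omega)-y'-\mathcal Hr\big),$$
up to at most $M_0+1$ factors in $[1-\epsilon,1+\epsilon]$ or their inverses. Since $p_{2\sigma^2}=p_{\sigma^2}*p_{\sigma^2}$, it follows that
$$P_{r,0,2\sigma^2}(\omega)\ge\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^{M_0+1}\int P_{0,y',\sigma^2}(\omega)\,p_{\sigma^2}(y'-\mathcal Hr)\,dy'.$$

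The left side is the law of the true view. The integral is the law obtained by running the protocol with zero honest reports, $v=\sigma^2$, and the output of the Gaussian system as offsets. Their total variation distance is at most $4\epsilon M_0=\delta/25$. □

## B Proof of Theorem 7

The multiset determines $\sum_kr_k$, so we may translate the signatures and assume $v_j=0$. Let $\nu_k$ be the law of $r_k$ for $k\ne j$. Let $\nu_\pm$ be the two laws of $r_j$, and put $\nu_j=(\nu_++\nu_-)/2$. All expectations below are under independent $r_k\sim\nu_k$, so that $\mathcal M$ has law $\bar P$.

Write $d\nu_\pm=(1\pm\phi)\,d\nu_j$ and $\rho_k=d\nu_j/d\nu_k$. Local privacy gives
$$|\phi|\le\vartheta:=\tanh(\varepsilon_0/2),\qquad\rho_k\le e^{\varepsilon_0}.$$
Moreover, $h=\mathbb E[\phi(r_j)\mid\mathcal M]$.

**An exchange identity.** Put $\mathcal E(X)=\exp(\langle G,X\rangle-\|X\|_F^2/2)$ and
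$$Z_k=\rho_k(r_k)\,\mathcal E\big(v_k(r_j-r_k)^\top\big).$$
For every bounded function $F$ of $\mathcal M$ and every $k\in Q$,
$$\mathbb E[F\,\phi(r_k)\rho_k(r_k)]=\mathbb E[F\,\phi(r_j)Z_k].\tag{B.1}$$

This is trivial for $k=j$. For $k\ne j$, weighting by $\rho_k(r_k)$ makes $r_j$ and $r_k$ independent and identically distributed, so we may exchange them. The exchange preserves the multiset. It has the same effect on (3.2) as adding $X=v_k(r_j-r_k)^\top$ to $G$. The Gaussian shift formula $\mathbb E\,F(G+X)=\mathbb E[F(G)\mathcal E(X)]$ now gives (B.1).

**Signed combinations of exchanges.** Let $\bar Z_k=\mathbb E[Z_k\mid r_j,G]$. By (B.1), for any real numbers $c_k$ we have $h=\mathbb E[\Xi_1+\Xi_2+\Xi_3\mid\mathcal M]$, where
$$\Xi_1=\sum_kc_k\phi(r_k)\rho_k(r_k),\qquad\Xi_2=-\phi(r_j)\sum_kc_k(Z_k-\bar Z_k),\qquad\Xi_3=\phi(r_j)\Big(1-\sum_kc_k\bar Z_k\Big).$$
Choose $\tilde c=K(K+I)^{-1}e_j$ and $c_k=\tilde c_ke^{-q\|v_k\|^2/2}$. Then
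$$\|\tilde c\|^2+(e_j-\tilde c)^\top K(e_j-\tilde c)=e_j^\top(K^2+K)(K+I)^{-2}e_j=\kappa_j.\tag{B.2}$$

The summands of $\Xi_1$ are independent, centered and bounded by $\vartheta e^{\varepsilon_0}|\tilde c_k|$. Lemma 2(a) and (B.2) give $\|\Xi_1\|_p\le\vartheta e^{\varepsilon_0}\sqrt{p\kappa_j}$.

Given $(r_j,G)$, the variables $Z_k-\bar Z_k$ are independent and centered. We have $\|\mathcal E(X)\|_p=e^{(p-1)\|X\|_F^2/2}$ and $\|r_j-r_k\|\le1$. Since $p\le q$, it follows that $\|c_kZ_k\|_p\le e^{\varepsilon_0}|\tilde c_k|$. Lemma 2(a) gives $\|\Xi_2\|_p\le2\vartheta e^{\varepsilon_0}\sqrt{p\kappa_j}$.

For $\Xi_3$, let $\alpha=e_j-c$. Since $v_j=0$,
$$1-\sum_kc_k\bar Z_k=\int\sum_k\alpha_k\,\mathcal E\big(v_k(r_j-r)^\top\big)\,\nu_j(dr).$$
The measure $\nu_j$ here is the same for all $k$, which allows cancellation between nodes.

Fix $r_j$ and $r$, and write $r_j-r=tu$ with $\|u\|=1$ and $0\le t\le1$. Because $T_s\mathcal E(X)=\mathcal E(sX)$, Lemma 2(b) with $s=t/\sqrt q$ gives
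$$\Big\|\sum_k\alpha_k\mathcal E(tv_ku^\top)\Big\|_p^2\le\Big\|\sum_k\alpha_k\mathcal E(\sqrt q\,v_ku^\top)\Big\|_2^2=\sum_{k,l}\alpha_k\alpha_le^{q\langle v_k,v_l\rangle}.$$
As $\alpha_k=(e_j-\tilde c)_k\,e^{-q\|v_k\|^2/2}$, the last sum equals $(e_j-\tilde c)^\top K(e_j-\tilde c)\le\kappa_j$. Minkowski's inequality gives $\|\Xi_3\|_p\le\vartheta\sqrt{\kappa_j}$.

Conditional expectation contracts $L^p$, and $\vartheta e^{\varepsilon_0}\le e^{\varepsilon_0}-1$. Adding the three bounds proves the theorem. □

## C Proofs of Lemmas 8 and 9

*Proof of Lemma 8.* Put $\mu=4(e^{\varepsilon_0}-1)\sqrt{\kappa_j}$, $p_0=\ln(10N/\delta)\in[2,q]$ and $t_0=e\mu\sqrt{p_0}$. For large $c_0$, the assumption $\varepsilon\le1$ implies $t_0\le\frac12$.

For one mechanism, let $h^*=h\,1\{|h|\le t_0\}$. Theorem 7, Markov's inequality and $\bar{\mathbb E}h=0$ give
$$\bar P(h\ne h^*)\le e^{-p_0},\qquad|\bar{\mathbb E}h^*|\le t_0e^{-p_0},\qquad\|h^*\|_p\le e\mu\sqrt p\quad\text{for all }p\ge2.$$

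The truncated privacy loss $X=\ln\frac{1+h^*}{1-h^*}$ satisfies $|X|\le3|h^*|$ and $|X-2h^*|\le(h^*)^2$. Therefore
$$\mathbb E_+X=\bar{\mathbb E}[(1+h)X]\le2t_0/N+8\mu^2 .$$
Since $P_+\le2\bar P$, the variable $X$ is sub-Gaussian under $P_+$ with parameter $O(\mu)$.

By the sub-Gaussian martingale inequality, the sum of the $N$ truncated losses is at most
$$2t_0+8N\mu^2+O(\mu\sqrt{Np_0}),$$
except with probability $e^{-p_0}$. For a large absolute constant $c_0$, this bound is at most $\varepsilon$. Truncation changes the sum with probability at most $2Ne^{-p_0}$. The same argument applies with the signs reversed, so the two sequences of outputs are $\simeq_{(\varepsilon,0.3\delta)}$. The argument also covers adaptive composition, since it only needs Theorem 7 conditionally on earlier outputs.

The reports outside $Q$ are independent of these outputs and have the same law on both datasets. Finally, the two approximations, from the hypothesis and from Lemma 6, add at most $(1+e)\cdot2\delta/25<0.3\delta$. □

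*Proof of Lemma 9.* With $u_k=v_k'+v_k''$,
$$K_{kl}=e^{-q\|u_k\|^2/2}\,e^{-q\|u_l\|^2/2}\,e^{q\langle v_k',v_l'\rangle}\,e^{q\langle v_k'',v_l''\rangle}.$$
Expand the last two exponentials. Every term is a positive semidefinite matrix. Let $K_0$ collect the terms of degree less than $\ell$ in $\langle v_k',v_l'\rangle$ and degree zero in $\langle v_k'',v_l''\rangle$. Counting monomials gives $\operatorname{rank}K_0\le(D+1)^{\ell-1}$. The remainder $K_1=K-K_0\succeq0$ has diagonal entries
$$1-e^{-q\|v_k''\|^2}\,\mathbb P\big(\mathrm{Poisson}(q\|v_k'\|^2)<\ell\big)\le\lambda'+\lambda^\ell .$$
Use $K(K+I)^{-1}\preceq I$ on the range of $K_0$, and $K(K+I)^{-1}\preceq K$ on its orthogonal complement. This gives $\operatorname{tr}K(K+I)^{-1}\le\operatorname{rank}K_0+\operatorname{tr}K_1$. □

## D Proofs of Theorem 10, Corollary 11 and Theorem 12

*Proof of Theorem 10.* Let $w_s=2^{-\lfloor s/L\rfloor-1}/L$, so that $\sum_{s\ge0}w_s=1$. Define the signatures
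$$v_k=\Big(\frac{C\widetilde W^se_k}{\sigma\sqrt{w_s}}\Big)_{0\le s<T}.$$

Take any crowd and any reporting round $u$. From the mechanism (3.2) and the reports outside the crowd, we obtain $C\widetilde W^sr_u$ for each $s$, with independent noise of variance $\sigma^2w_s$. Summing over $u$ with $s=t-u$ gives the report term of (3.1). Its noise is independent across $t$ and has variance at most $\sigma^2$. We add the missing variance and an independent copy of the $\xi$ term. Thus Lemma 8 applies.

Let $g_k=\sum_{s<L}\|C\widetilde W^se_k\|_1$. Since $\widetilde W\mathbf 1=\mathbf 1$, we have $\sum_kg_k\le La$. The crowd
$$Q=\{k:g_k\le2La/(\beta n)\}$$
therefore omits at most $\beta n/2$ honest nodes.

Let $v_k'$ consist of the blocks $s<L$ of $v_k$. These vectors lie in a space of dimension at most $aL$. For $k\in Q$,
$$q\|v_k'\|^2\le\frac{4^b}{4}\cdot2L\,g_k^2\le\lambda .$$

Let $v_0$ vanish on the blocks $s<L$ and equal $C\mathbf 1/(|U|\sigma\sqrt{w_s})$ on the others. Put $v_k''=v_k-v_0-v_k'$. Assumption (3.3) gives $\|\widetilde W^se_k-\mathbf 1/|U|\|_1\le n^{-4\lfloor s/L\rfloor}$ for $s\ge L$, and $C$ does not increase the $\ell_1$ norm. Hence
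$$\sigma^2\|v_k''\|^2\le\sum_{i\ge1}2^{i+1}L^2n^{-8i}\le8L^2n^{-8}.\tag{D.1}$$
Even with $9$ in place of $8$, this implies $q\|v_k''\|^2\le2\lambda n^{-6}\le1/n$.

Lemma 9 now gives $\sum_{j\in Q}\kappa_j\le2\big((aL+1)^{\ell-1}+n\lambda^\ell\big)$. By Markov's inequality, at most $\beta n/2$ nodes of $Q$ have $\kappa_j>\kappa$. □

*Proof of Corollary 11.* In (a) we have $\lambda\le1/n$, and we take $\ell=1$. In (b), take $\beta=1/\ln n$. Then $\lambda\le(\ln n)^{-z}$ for some $z\to\infty$. With $\ell=\lceil\ln n/(z\ln\ln n)\rceil$, we get $\lambda^\ell\le1/n$ and $(aL+1)^{\ell-1}=n^{O(1/z)}$. □

*Proof of Theorem 12.* Condition on the earlier runs. Treat the values published by honest nodes as additional rows of $C$ in the last round, with no effect on the states.

The proof of Lemma 6 is unchanged, except that the bound $4$ on the column norms becomes $6$. Its error for one run is at most $\delta/25$ times that run's fraction of the $T$ rounds. The errors of all runs therefore sum to at most $\delta/25$.

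Each signature gains a block $\widetilde W^se_k/\sigma$ with $s\ge L$. Add the block $\mathbf 1/(|U|\sigma)$ to $v_0$. By (3.3), the right side of (D.1) grows by at most $n^{-8}$, which we allowed for. The signatures are the same in every run, so the exceptional set is too. The adaptive form of the proof of Lemma 8 completes the argument. □

## E Proof of Theorem 13

**Step 1: the observer sees few directions.** We use an elementary form of a known low-rank property of matrix powers (see Beckermann and Townsend, 2017).

A *block* is the set of integers of one parity in $[s_0/4,s_0]$, where $s_0$ is a power of two with $4\le s_0\le4T$. There are $O(\log 2T)$ blocks. Every pair $\{s,s+2\}$ with $1\le s<T$ lies in one of them, and that block has at least $s/4$ elements.

For $s$ in a block and $0<|x|\le1$,
$$x^s=\operatorname{sgn}(x)^s\sum_{i\ge0}\Big(1-\frac s{s_0}\Big)^i\,\frac{|x|^{s_0}\big(s_0\ln(1/|x|)\big)^i}{i!}.$$
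The fractions on the right are Poisson probabilities, and we define them as zero at $x=0$. Truncating to $i<J$ therefore causes an error of at most $\epsilon_1=(3/4)^J$.

Apply this to the symmetric matrix $\widetilde W$. For each row $c^\top$ of $C$ and each block, $\widetilde W^sc$ is within $\epsilon_1$ of a vector polynomial in $s$ of degree less than $J$. Let $\Pi$ be the orthogonal projector onto the span of the rows of $C$ and all coefficients of these polynomials. Its rank is $D=O(aJ\log 2T)$.

Replace $C\widetilde W^s$ in (3.1) by $\Psi(s)=C\widetilde W^s\Pi$. Given $r$ and $\xi$, this shifts a Gaussian of covariance $\sigma^2I$ by at most
$$T\sqrt a\,\epsilon_1\sum_u\|r_u+B\xi_{u-1}\|_F .$$
Averaging over $\xi$ bounds the total variation error by $\epsilon_12^b\,\mathrm{poly}(n,T,d)$. Since $2^b\le n$, we can choose $J=O(q)$ so that this error is at most $\delta/25$ and $nT\epsilon_1\le1$. Then $D=n^{o(1)}$.

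**Step 2: most impulse responses are small and smooth.** A polynomial of degree less than $J$ on $m$ equally spaced points has two properties (compare Ehlich and Zeller, 1964):

- Its largest absolute value on the points is at most $O(J^2)$ times its mean absolute value.
- Its consecutive differences are at most $O(J^2/m)$ times that largest value.

Both are trivial for $m\le8J^2$. For larger $m$, take unit spacing. Markov's polynomial inequality bounds the derivative by $2J^2/(m-1)$ times the supremum on the interval. That supremum is then at most twice the maximum on the points, and both properties follow.

Put $\psi_k(s)=\Psi(s)e_k$. On each block, every entry of $\psi_k(s)$ is within $\epsilon_1$ of such a polynomial. It is also within $\epsilon_1$ of $c^\top\widetilde W^se_k$, and these numbers are nonnegative with sum over $k$ at most one. Apply the two properties, sum over rows and blocks, and add $\|Ce_k\|_1$ to cover $s=0$. We obtain numbers $g_k$ with
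$$\sum_kg_k=O(aJ^4\log 2T),\qquad\|\psi_k(s)\|\le g_k\quad(0\le s<T),$$
$$\|\psi_k(s+2)-\psi_k(s)\|\le g_k/s\quad(1\le s<T).$$
Discard the $\lceil n/\ln n\rceil$ nodes with the largest $g_k$. The remaining nodes have $g_k\le n^{-1+o(1)}$.

**Step 3: spreading a report over time.** Let $S'=\lceil S/2\rceil$. Define
$$\bar r_t=\frac1{S'}\sum_{i<S'}r_{t-2i},\qquad\bar\Psi(s)=\frac1{S'}\sum_{i<S'}\Psi(s-2i),$$
where terms with negative arguments vanish. The projected system is
$$y_t=\sum_u\Psi(t-u)\,\Pi(\bar r_u+B\xi_{u-1})+\sum_u(\Psi-\bar\Psi)(t-u)\,r_u+\zeta_t.\tag{E.1}$$
By Step 2, treating $s<2S$ and $s\ge2S$ separately,
$$\|(\Psi-\bar\Psi)(s)e_k\|\le\frac{4g_k}{1+\lfloor s/S\rfloor}.\tag{E.2}$$

Fix a spanning forest of the honest graph, with a root in each component. There are at most $a$ components, since the full graph is connected. Choose one arc for each forest edge. Let $\chi_k$ be the unit flow on these arcs from the root to $k$, so that $B\chi_k=e_k-e_{\mathrm{root}}$. Let $P$ be the orthogonal projector onto the row space of $\Pi B$. Then $\operatorname{tr}P\le D$ and $\Pi BP=\Pi B$.

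Put $H=1+\ln T$ and $w_s=1/\big(H(1+\lfloor s/S\rfloor)\big)$. Define $v_k=(v_k^{(1)},v_k^{(2)})$, where
$$v_k^{(1)}=\Big(\frac{P\chi_k}{\sigma S'}\Big)_{i<S'},\qquad v_k^{(2)}=\Big(\frac{(\Psi-\bar\Psi)(s)e_k}{\sigma\sqrt{w_s}}\Big)_{s<T}.$$
The first part consists of $S'$ identical blocks. The second is a linear function of $\Pi e_k$. All signatures therefore lie in a space of dimension at most $2D$.

We check that Lemma 8 applies to any crowd contained in one component. Consider a reporting round $u$, and multiply the $i$th block of the first part of (3.2) by $\sigma\Pi B$. The sum of the crowd's reports and the reports outside the crowd then let us form $\Pi(r_u/S'+B\xi_{u+2i-1})$ with the correct law.

Different reporting rounds use different variables $\xi$, because they are at least $S$ apart. We sample the unused variables independently, and ignore any that fall beyond the horizon. This generates the first sum in (E.1).

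The second parts of the signatures generate the rest of (E.1), as in Appendix D. Indeed, the spacing ensures that $\sum_uw_{t-u}\le1$, where $u$ ranges over the reporting rounds up to $t$.

**Step 4: forming the crowds.** Let $\ell\to\infty$ so slowly that $(2D+1)^\ell=n^{o(1)}$, and put $\lambda=n^{-1/\ell}$. By (E.2), every remaining node satisfies, for large $n$,
$$q\|v_k^{(2)}\|^2\le4\cdot4^bSH^2g_k^2\le n^{-\gamma+o(1)}\le\lambda/2 .$$

Across a forest edge with chosen arc $e$, the vector $v^{(1)}$ moves by $\sqrt{P_{ee}}/(\sigma\sqrt{S'})$. Tour each tree, traversing every edge twice. By Cauchy–Schwarz and $\operatorname{tr}P\le D$, the tours have total length at most $2\sqrt{nD/S'}/\sigma$.

Cut the tours into pieces of length $\sqrt{\lambda/2q}$, and assign each remaining node to the piece containing its first visit. The number of resulting crowds is at most
$$a+2^b\sqrt{\frac{2nD}{S'\lambda}}=n^{o(1)}\big(1+2^b\sqrt{n/S}\big).$$

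In each crowd, take $v_0=(v_k^{(1)},0)$ for one member $k$. Lemma 9 applies with dimension $2D$ and $\lambda'=0$. Summing over the crowds and using $n\lambda^\ell=1$ gives
$$\sum_j\kappa_j\le n^{o(1)}\big(1+2^b\sqrt{n/S}\big).$$
Markov's inequality, discarding another $n/\ln n$ nodes, and Lemma 8 complete the proof. □

## F Proofs of Theorem 14 and Proposition 15

*Proof of Theorem 14(a).* The hypercube has algebraic connectivity $2$, and deleting a vertex lowers this by at most one (Fiedler, 1973). Hence $\widetilde W$ is positive semidefinite with spectral gap at least $1/(2M)$. Assumption (3.3) holds with $L=\lceil9M\ln n\rceil$, and $a=M$. Apply Corollary 11(b). □

*Proof of Theorem 14(b).* Identify the nodes with $\{\pm1\}^M$. Let the observer be $o=(1,\dots,1)$, and let $o^i$ be its neighbor in direction $i$. One step of $W$ chooses a coordinate uniformly and resamples it.

Take $s=\lceil M\ln(2M)\rceil$, and let $\mathcal R$ be the set of coordinates resampled in $s$ steps. Union bounds give
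$$\mathbb P(\mathcal R=[M])\ge\tfrac12,\qquad\mathbb P(\mathcal R=[M]\setminus\{i\})\ge\tfrac12(1-1/M)^s\ge\frac1{16M^2}.$$

Start the walk at $x$ and condition on $\mathcal R$. If $i\in\mathcal R$, then $o$ and $o^i$ are equally likely endpoints. If $i\notin\mathcal R$, only the one whose $i$th coordinate is $x_i$ is possible. Hence
$$(W^s)_{o,x}\ge\frac1{2n},\qquad x_i\big((W^s)_{o,x}-(W^s)_{o^i,x}\big)\ge\frac1{8nM^2}.\tag{F.1}$$

Suppose all rounding errors are at most $\eta=1/(200nM^5)$. For $\mathrm{Rd}$, Lemma 4 shows that this fails with probability at most $\delta/100$. In round $s+1$, the observer knows its own value and receives $m_{s+1}(o^i)/(2M)$ up to $\eta$. By Lemma 4 and $s+2\le3M^2$, it knows every coordinate of $W^sr_1$ at $o,o^1,\dots,o^M$ up to
$$2M(s+2)\eta\le\frac{0.03}{nM^2}.$$

With probability at least $1-\delta/2$, all tags are distinct. Each coordinate then carries either no report or a single report $\varsigma/2$ from some node $x$. By the first bound in (F.1), the value at $o$ reveals whether there is a report, and it reveals $\varsigma$. By the second, the difference between the values at $o$ and $o^i$ has sign $\varsigma x_i$ and magnitude at least $1/(16nM^2)$. This exceeds twice the error, so the observer learns $x$. □

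*Proof of Proposition 15.* Consider two arrays of reports that agree at node $i$. Suppose their difference $\Delta_u(k)$ is nonzero for some pair with $u+\mathrm{dist}(k,i)\le T$. Let $t$ be the smallest value of $u+\mathrm{dist}(k,i)$ among such pairs.

The two values of $\theta_t(i)$ differ by $\sum_{u<t}\sum_k(W^{t-u})_{ik}\Delta_u(k)$. By the choice of $t$, only terms with $t-u=\mathrm{dist}(k,i)$ survive. For those terms, $(W^{t-u})_{ik}$ is the sum over shortest paths of the products of their edge weights.

Distinct paths from $i$ give distinct monomials. The difference is therefore a nonzero polynomial in the weights, and it vanishes only on a null set. There are countably many pairs of arrays, so the union of these sets is null. □
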